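\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\err}{\mathrm{err}}
\newcommand{\len}{\mathrm{len}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Error Curves of Short Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The error curve of a data set gives, for each $\ell$, the least error $e(\ell)$ with which a formula over $\neg,\wedge,\vee$ with at most $\ell$ attribute occurrences explains the target attribute. We ask which curves can occur. We first prove that every data set obeys a square-root law: $e(\ell-d)-e(\ell)\le\sqrt{12\,e(d)\,d/\ell}$ for $d\le\ell/2$. The largest possible drop in a single step is exactly $1/\lceil2\sqrt\ell\,\rceil$. We then prove that the law is the only constraint on the shape of the curve. Every non-increasing, eventually constant sequence that obeys it is an error curve, up to a constant rescaling of the error axis and an arbitrarily small relative error. With exclusive or as a primitive connective, no such law holds.
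\end{abstract}

\section{Introduction}

This article studies how the accuracy of a Boolean explanation can depend on its length. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source} explain a target attribute by computing a formula of minimum error for each length bound. They plot the errors against the bound and use the plots to select an explanation. Their training curves consist of drops and plateaus of varying sizes. This raises a question: \emph{which curves can such an experiment produce?}

Write $e(\ell)$ for the least error of a formula with at most $\ell$ occurrences of attributes. The sequence is non-increasing, and since the data is arbitrary, one might expect nothing more to be true. For instance, there might be data that has a perfect explanation of length $100$, while every shorter formula is useless. We show that there is no such data. Some formula of length $99$ has error at most $5\%$, and this figure is exact.

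We have three main results. First, every data set obeys the \emph{square-root law}
\[
e(\ell-d)-e(\ell)\ \le\ C\sqrt{e(d)\,d/\ell}\qquad(1\le d\le\ell/2)
\]
with $C=\sqrt{12}$ (Theorem~\ref{thm:law}). The bound depends neither on the number of attributes nor on the number of data points. Its factor $e(d)$ links distant parts of the curve: if $d$ occurrences already explain the data well, then the last $d$ occurrences of any long formula are worth correspondingly little. Second, for every $\ell$, the maximum of $e(\ell-1)-e(\ell)$ over all data sets is $1/\lceil2\sqrt\ell\,\rceil$ (Theorem~\ref{thm:step}).

The third result is a converse (Theorem~\ref{thm:converse} and Corollary~\ref{cor:iff}). For all $C$ and $\eta>0$ there is a $\lambda>0$ with the following property. If a non-increasing, eventually constant sequence $e$ in $[0,\frac12]$ obeys the law, then some data set has its whole error curve between $(1-\eta)\lambda e$ and $\lambda e$. The factor $\lambda$ does not depend on the sequence or on how long it takes to become constant, and the length axis is not distorted. In this sense the law describes all possible shapes.

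The closest earlier result on formulas that we know of is due to Tal \cite{tal}. If no formula of length $s$ agrees with a function on more than a $\frac12+2^{-k}$ fraction of the inputs, then computing the function exactly requires length $\widetilde\Omega(k)\cdot s$. So a formula can be shortened by a large factor while keeping a tiny advantage over guessing. This does not bound the cost of removing a small part of a formula, which is what we determine. Blanc, Lange, Qiao and Tan \cite{blqt} prove a pruning lemma for decision trees under the uniform distribution. The complexity of minimizing the error is classified for all finite sets of connectives by ten Cate \cite{tencate}, and Zhu and Srebro \cite{zs} bound the true error along the trade-off between description length and training error.

Questions about possible shapes have been answered for other notions of simplicity. Vereshchagin and Vit\'anyi \cite{vv} do so for the rate-distortion curves of individual strings under Kolmogorov complexity. Cover and Van Campenhout \cite{cvc} show that monotonicity is the only restriction on how sets of attributes can be ordered by their ideal errors. To our knowledge, the question has not been considered for Boolean formulas.

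Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:law} proves the law, and Section~\ref{sec:converse} presents the converse, whose full proof is in the Appendix. Section~\ref{sec:interp} discusses consequences.

\section{Preliminaries}\label{sec:prelim}

We use the data model of \cite{source}. Let $\tau$ be a finite set of attributes and $q\notin\tau$ the target attribute. A \textbf{model}, or data set, is a finite non-empty multiset $M$ of truth assignments to $\tau\cup\{q\}$. Every distribution on assignments with rational probabilities is the empirical distribution of a model. Formulas are built from $\tau$, $\top$ and $\bot$ with $\neg$, $\wedge$ and $\vee$. The \textbf{error} $\err_M(\varphi)$ is the fraction of points of $M$ at which $\varphi$ and $q$ differ.

The \textbf{length} $\len(\varphi)$ is the number of occurrences of attributes in $\varphi$. The size measure of \cite{source} also counts connectives, and we return to it in Section~\ref{sec:interp}. The \textbf{error curve} of $M$ is
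\[
e_M(\ell):=\min\{\err_M(\varphi)\mid\len(\varphi)\le\ell\}\qquad(\ell=0,1,2,\dots).
\]
We let $u_M(\ell)$ be the least error of a formula of any length with at most $\ell$ distinct attributes. This is the error of the best ideal classifier on $\ell$ attributes, and $u_M\le e_M$. A \textbf{profile} is a non-increasing, eventually constant function $e:\mathbb N\to[0,\frac12]$. Both $e_M$ and $u_M$ are profiles.

A formula is \textbf{normal} if it is a binary tree with $\wedge$ or $\vee$ at each inner node and a literal at each leaf. A formula of length at most $\ell$ is equivalent to a constant or to a normal formula with exactly $\ell$ leaves, since a literal can be replaced by the conjunction of two copies of itself. The \textbf{meet} of two leaves is their lowest common ancestor. For a set $S$ of leaves, $\varphi[S:=\psi]$ is obtained by putting $\psi$ in place of every leaf in $S$. We write $\log$ for the binary logarithm.

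\section{The square-root law}\label{sec:law}

We shorten a formula by replacing a piece of it with a constant or with a short explanation of the same data. Cutting a formula into parts of similar size is a standard step (see, e.g., \cite{tal}). We need a version in which any two parts are related by a single connective.

\begin{lemma}\label{lem:pieces}
Let $\varphi$ be a normal formula with $\ell$ leaves and let $1\le s\le\ell$. There are $n\ge\ell/(6s-5)$ disjoint sets of leaves, called pieces, each with at least $s$ leaves, such that:
\begin{enumerate}
\item[(i)] for distinct pieces $S$ and $S'$, the connective at the meet of $i\in S$ and $j\in S'$ does not depend on $i$ and $j$;
\item[(ii)] for each piece $S$ and formula $\psi$, the formula $\varphi[S:=\psi]$ is equivalent to one of length at most $\ell-s+\len(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a node big if its subformula has at least $s$ leaves. Suppose that $n_1$ big nodes have no big child. Each has at most $2s-1$ leaves, and these form a piece. Exactly $n_1-1$ nodes have two big children. Every other big node has one big child and a side subformula with at most $s-1$ leaves. These nodes form at most $2n_1-1$ maximal chains.

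Cut each chain into segments from the top. Close a segment as soon as the side subformulas of its $\wedge$-nodes, or those of its $\vee$-nodes, have at least $s$ leaves in total, and make these leaves a piece. A closed segment has at most $3s-3$ side leaves, and at most $2s-2$ side leaves are left over in each chain. If there are $n_2$ closed segments, then
\[
\ell\le n_1(2s-1)+(2n_1-1)(2s-2)+n_2(3s-3)\le(6s-5)(n_1+n_2).
\]

For (i), regard each of the $n_1$ nodes as a segment too. If neither of two segments lies above the other, then all the meets in question are the same node. If the segment of $S$ lies above that of $S'$, then the meet is the node of the upper segment whose side subformula contains $i$. All these nodes have the same connective.

For (ii), a subformula all of whose leaves are replaced becomes equivalent to $\psi$. This settles pieces of the first kind. Suppose $S$ comes from the $\wedge$-nodes of a segment. The highest of them becomes $\psi\wedge\chi$, where $\chi$ contains all the other copies of $\psi$. Those copies can be replaced by $\top$ without changing the value of $\psi\wedge\chi$. The case of $\vee$-nodes is dual.
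\end{proof}

The next proof uses the fact that a cograph on $n$ vertices has a clique and an independent set whose sizes have product at least $n$. This follows from the perfection of cographs \cite{seinsche}; see \cite{fnss} for a density version. We include the short induction.

\begin{lemma}\label{lem:prune}
In the setting of Lemma~\ref{lem:pieces} there is an integer $K\ge2\sqrt n$ such that:
\begin{enumerate}
\item[(a)] there are $K$ formulas of the form $\varphi[S:=\bot]$ or $\varphi[S:=\top]$, with $S$ a piece, of which at most one differs from $\varphi$ at any given assignment;
\item[(b)] for every $\psi$ and every assignment, at most $K$ of the $n$ formulas $\varphi[S:=\psi]$ differ from $\varphi$, and none does if $\psi$ agrees with $\varphi$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Call two pieces $\wedge$-related or $\vee$-related according to (i). Let $\mathcal A$ be a largest family of pairwise $\vee$-related pieces and $\mathcal B$ a largest family of pairwise $\wedge$-related pieces. Put $K=|\mathcal A|+|\mathcal B|$.

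Every set $X$ of leaves has a subset $A$ whose pairwise meets are $\vee$-nodes and a subset $B$ whose pairwise meets are $\wedge$-nodes, with $|A||B|\ge|X|$. Indeed, at a $\wedge$-node we take the union of the sets $B$ of the two children and the larger of their sets $A$, and a $\vee$-node is dual. Taking one leaf from each piece gives $|\mathcal A||\mathcal B|\ge n$, so $K\ge2\sqrt n$.

Fix an assignment at which $\varphi$ is true. Descend from the root, going to both children at a $\wedge$-node and to one true child at a $\vee$-node. The leaves reached form a \emph{certificate}: they are true, and their truth forces $\varphi$ to be true. Their pairwise meets are $\wedge$-nodes. Hence the certificate intersects at most $|\mathcal B|$ pieces, and at most one piece of $\mathcal A$. Dually, if $\varphi$ is false, there is a certificate of false leaves that intersects at most $|\mathcal A|$ pieces, and at most one piece of $\mathcal B$.

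Now $\varphi[S:=\psi]$ can differ from $\varphi$ only if $S$ intersects the certificate. Since $\varphi$ is monotone in its leaves, it is also necessary that $\psi$ differs from $\varphi$. This proves (b). For (a), take $\varphi[S:=\bot]$ for $S\in\mathcal A$ and $\varphi[S:=\top]$ for $S\in\mathcal B$.
\end{proof}

\begin{theorem}\label{thm:law}
Every model $M$ satisfies
\begin{align}
e_M(\ell-d)-e_M(\ell)&\le\tfrac12\sqrt{(6d-5)/\ell}&&(1\le d\le\ell),\label{eq:plain}\\
e_M(\ell-d)-e_M(\ell)&\le\sqrt{12\,e_M(d)\,d/\ell}&&(1\le d\le\ell/2).\label{eq:law}
\end{align}
\end{theorem}

\begin{proof}
Let $\Delta$ be the left-hand side and let $\varphi$ attain $e_M(\ell)$. If $\varphi$ is equivalent to a constant, then $\Delta=0$. Otherwise we take $\varphi$ normal with $\ell$ leaves. One of the formulas in Lemma~\ref{lem:prune}(a) differs from $\varphi$ on at most a $1/K$ fraction of $M$. Thus
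\begin{equation}\label{eq:K}
\Delta\le1/K\qquad\text{whenever }d\le s\le\ell.
\end{equation}
The choice $s=d$ gives \eqref{eq:plain}.

For \eqref{eq:law}, take $s=2d$ and let $\psi$ attain $e_M(d)$. Each $\varphi[S:=\psi]$ is equivalent to a formula of length at most $\ell-d$. Consider a point where $\varphi$ is correct. By Lemma~\ref{lem:prune}(b), all these $n$ formulas are correct if $\psi$ is correct, and at most $K$ of them are wrong otherwise. Averaging over the pieces gives $\Delta\le e_M(d)K/n$. Multiplying by \eqref{eq:K}, we get $\Delta^2\le e_M(d)/n\le12\,e_M(d)\,d/\ell$.
\end{proof}

For a single step the argument loses nothing.

\begin{theorem}\label{thm:step}
For every $\ell\ge1$, the maximum of $e_M(\ell-1)-e_M(\ell)$ over all vocabularies and models is $1/\lceil2\sqrt\ell\,\rceil$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:K} with $s=d=1$, since $K$ is an integer.

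For the lower bound, let $k=\lceil2\sqrt\ell\,\rceil$, $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Then $a\le\ell\le\lfloor k^2/4\rfloor=ab$, so we can divide $\ell$ attributes into $a$ non-empty groups of size at most $b$. Generate a data point as follows. Independently in each group, make one uniformly chosen attribute false and the others true. With probability $b/k$, stop and make $q$ false. Otherwise choose a group uniformly, make all its attributes true, and make $q$ true. The disjunction of the conjunctions of the groups has length $\ell$ and error $0$.

A shorter formula omits some attribute $p$, say from the group $G$. The negative points at which $p$ is false have mass $b/(k|G|)\ge1/k$. The positive points for which $G$ was chosen have mass $1/k$. The attributes other than $p$ have the same distribution on these two sets, so the error is at least $1/k$.
\end{proof}

\section{Data sets with a prescribed curve}\label{sec:converse}

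Let $e$ be a profile that is constant from $L$ on. We build data with one intended explanation of each length up to $L$. For $1\le m\le L$, take a Boolean function $\varphi_m$ of $m$ fresh attributes, together with distributions $\nu^1_m$ and $\nu^0_m$ on the assignments that make it true and false, respectively. For $1\le J\le L+1$, put
\[
N=\prod_m\nu_m^0,\qquad P_J=\prod_{m<J}\nu_m^0\times\prod_{m\ge J}\nu_m^1 .
\]
Let $\rho_J=e(J-1)-e(J)$ for $J\le L$ and $\rho_{L+1}=e(L)$. The \textbf{layered distribution} draws a negative point from $N$ with probability $1-e(0)$, and a positive point from $P_J$ with probability $\rho_J$. The classifier $\varphi_m$ is wrong exactly on the layers $J>m$, so its error is $e(m)$. The error of $\bot$ is $e(0)$.

With parities this gives a simple observation in the spirit of \cite{cvc}. It shows that Theorem~\ref{thm:law} depends on the choice of connectives.

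\begin{proposition}\label{prop:xor}
Every profile $e$ with rational values equals $u_M$ for some model $M$. If exclusive or is a primitive connective, then $e$ is also the error curve of this model.
\end{proposition}

\begin{proof}
Let $\varphi_m$ be a parity and let $\nu_m^0,\nu_m^1$ be uniform. The upper bounds were just noted. A set $U$ of at most $\ell$ attributes omits an attribute of every $\varphi_m$ with $m>\ell$. So $P_J$ and $N$ have the same marginal on $U$ for all $J>\min\{\ell,L\}$. Every classifier on $U$ therefore has error at least $\min\{e(\ell),1-e(0)\}=e(\ell)$.
\end{proof}

Over $\neg,\wedge,\vee$, a part of an intended explanation does reveal information, and a competing formula may combine parts of many of them. The square-root law turns out to be the condition under which this can be made unprofitable.

\begin{theorem}\label{thm:converse}
For every $\eta\in(0,\frac16)$ there is a $c>0$ with the following property. Let $e$ be a profile such that $e(0)\le c$ and
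\begin{equation}\label{eq:hyp}
(1-\eta)\,e(\ell-d)-e(\ell)\le c\sqrt{e(d)\,d/\ell}\qquad(1\le d\le\ell/2).
\end{equation}
Then there is a model $M$ such that, for all $\ell\ge0$,
\[
(1-6\eta)\,e(\ell)\le u_M(\ell)\le e_M(\ell)\le e(\ell).
\]
For $\ell\ge1$, the last inequality is witnessed by a formula without negations or constants.
\end{theorem}

The proof is in the Appendix and has three steps. Each $\varphi_m$ is a balanced tree with one connective on each level. First, we make the top few levels conjunctions. Then a classifier that misses a constant fraction of several trees cannot recognize more than a small part of their positive points without accepting too many negative ones. Second, we bound the error of a classifier that misses only about a $2^{-t}$ fraction of one tree. The bound depends on how many of the first $t$ or so levels are conjunctions and how many are disjunctions. Third, we choose the levels greedily so that this error is large enough for every $t$ at once. Condition \eqref{eq:hyp} is what makes the greedy choice succeed.

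Together, Theorems \ref{thm:law} and \ref{thm:converse} give a characterization.

\begin{corollary}\label{cor:iff}
The following are equivalent for any set $\mathcal E$ of profiles.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there is a $C>0$ such that all $e\in\mathcal E$ satisfy
\[
(1-\eta)e(\ell-d)-e(\ell)\le C\sqrt{e(d)\,d/\ell}\qquad(1\le d\le\ell/2).
\]
\item[(b)] For every $\eta\in(0,1)$ there is a $\lambda>0$ such that each $e\in\mathcal E$ has a model $M$ with $(1-\eta)\lambda e\le e_M\le\lambda e$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given (b), inequality \eqref{eq:law} yields (a) with $C=\sqrt{12/\lambda}$. Given (a), take the constants $C$ and $c$ that belong to $\eta/6$. Multiplying a profile by $\lambda$ replaces $C$ by $C\sqrt\lambda$. So Theorem~\ref{thm:converse} applies to $\lambda e$ with $\lambda=\min\{1,c,c^2/C^2\}$.
\end{proof}

\section{Consequences and interpretation}\label{sec:interp}

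\noindent\textbf{Sharpness of the law.}
For $L\ge2$ and $0<\varepsilon\le\frac12$, consider the profile
\[
h(j)=\min\Bigl\{\varepsilon,\ \sqrt{2\varepsilon\max\{L-j,0\}/L}\Bigr\}.
\]
It obeys the law with $C=2$. Indeed, $h(\ell-d)-h(\ell)$ vanishes unless $\ell<2L$. For $d\le L/2$ it is at most $\sqrt{2\varepsilon d/L}$, and $h(d)=\varepsilon$. For $d>L/2$ it is at most $h(d)$, and $d/\ell>\frac14$. By Corollary~\ref{cor:iff}, some error curve is within absolute constant factors of $h$. This one curve attains \eqref{eq:law} at $\ell=L$ up to a constant factor, for all $d\le\varepsilon L/2$ simultaneously. For $\varepsilon=\frac12$ it likewise attains \eqref{eq:plain} for all $d\le L$.

\medskip
\noindent\textbf{The relative error is needed.}
The profile $h$ is flat up to $L/2$, and its last drop has order $1/\sqrt L$ for fixed $\varepsilon$. For large $L$, no error curve that ends at zero has both properties. So Corollary~\ref{cor:iff}(b) cannot be strengthened to $\eta=0$. The reason is as follows.

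\begin{proposition}
If $e_M(L)=0$ and $e_M(L-1)=\Delta>0$, then $e_M(j+\lfloor1/\Delta\rfloor)<e_M(j)$ whenever $e_M(j)>0$.
\end{proposition}

\begin{proof}
Take a normal formula $\varphi$ with $L$ leaves and error $0$, and let $s=1$, so that the pieces are the single leaves. The certificates in the proof of Lemma~\ref{lem:prune} have at most $K$ leaves, and $K\le1/\Delta$ by \eqref{eq:K}. Let $\psi$ attain $e_M(j)$. If $\psi$ rejects a positive point, let $\chi$ be the conjunction of a certificate of $\varphi$ at that point. Then $\psi\vee\chi$ accepts the point and makes no new errors. The case where $\psi$ accepts a negative point is dual.
\end{proof}

\noindent\textbf{Shortening a classifier.}
Let the target be given by a formula of length $\ell$, and let $0<\varepsilon\le\frac12$. The proof of \eqref{eq:plain} works under any distribution of inputs. It gives a formula of length at most $\ell-\lfloor2\varepsilon^2\ell/3\rfloor$ that explains the target with error at most $\varepsilon$. No search over all formulas is needed, as it suffices to try both constants in place of each piece. Inequality \eqref{eq:plain} also shows that a geometric grid of $O(\varepsilon^{-2}\log L)$ lengths determines any error curve on $[0,L]$ to within $\varepsilon$. These bounds matter mainly for longer formulas. The explanations selected in \cite{source} have three or four attribute occurrences, where Theorem~\ref{thm:step} still allows a drop of $\frac14$.

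\medskip
\noindent\textbf{Counting all symbols.}
Let $\hat e$ be the error curve in the syntax of \cite{source}, where there are no constants and the size counts every symbol. Then $\hat e$ obeys the law with $C=11$. To see this, let $\varphi$ be a smallest formula attaining $\hat e(\ell)$. We may assume that its size exceeds $\ell-d\ge\ell/2$. A normal formula with $k$ leaves has size below $3k$, so $\varphi$ has $k>\ell/6$ leaves. If $k<3d$, then $d/\ell>\frac1{18}$ and the trivial bound $\hat e(d)$ on the drop suffices.

Otherwise take $s=3d$ and carry out the replacements of Lemma~\ref{lem:pieces}(ii) in $\varphi$ itself, leaving its negations in place. This deletes at least $2s-1$ symbols. It inserts one of $\psi$, $\neg\psi$, $p\wedge\neg p$ and $p\vee\neg p$, which has at most $\max\{d+1,4\}\le5d-1$ symbols. So the size falls by at least $d$, and the proof of \eqref{eq:law} applies with $n\ge\ell/(108d)$.

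In the other direction, the models of Theorem~\ref{thm:converse} satisfy $u_M(j)\le\hat e(2j)\le\hat e(2j-1)\le e(j)$ for $j\ge1$, because the witnesses have no negations.

\section{Conclusion}

We have described the possible shapes of the trade-off between the length and the error of Boolean explanations. They are governed by one inequality, and the largest gain from a single attribute occurrence is known exactly. The rescaling in Theorem~\ref{thm:converse} means that we do not characterize curves with errors close to $\frac12$, where Tal's theorem \cite{tal} also applies. Our data sets are also far from uniform. It remains open which curves arise from complete truth tables, and what the law becomes for other connectives such as majority.

\section{Appendix}

\subsection{Results required for the proof of Theorem~\ref{thm:converse}}

Fix $\eta\in(0,\frac16)$. Choose an integer $r\ge4$ such that $R:=2^r$ satisfies $2/R\le\eta$ and $(15/16)^{R-1}\le\eta/8$. Put
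\[
\beta=\frac{\eta}{8R},\qquad\delta=\Bigl(\frac\eta4\Bigr)^{1/\beta},\qquad c=\frac{\delta\eta^2}{6\cdot2^{r+4}} .
\]
In particular, $c\le\eta$ and $c\le\delta/2$.

A \textbf{block} of length $m$ is a normal formula whose leaves are $m$ distinct attributes, each at depth $\lfloor\log m\rfloor$ or $\lceil\log m\rceil$. Its connectives are given by an infinite sequence of \textbf{levels}, where level $i\ge1$ is the connective of all inner nodes at depth $i-1$. We require the first $r$ levels to be $\wedge$.

Let $a_t$ and $b_t$ be the numbers of $\vee$-levels and $\wedge$-levels among the first $t$. For a node $v$ at depth $t$, write $a(v)=a_t$ and $b(v)=b_t$. A leaf $i$ has \textbf{weight} $w_i=2^{-a(i)-b(i)}$. The weights sum to $1$, and $\frac1{2m}<w_i<\frac2m$.

We equip a block with the distributions on reluctant inputs, which are familiar from the evaluation of game trees \cite{sw}. To sample from $\nu^z$, give the root the value $z$ and proceed downwards. At a true $\wedge$-node or a false $\vee$-node, both children inherit the value. At any other inner node, a uniformly chosen child inherits the value and the other child gets the opposite one.

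A leaf $i$ is \textbf{critical} if every node on its path has the value of the root. This has probability $2^{-a(i)}$ under $\nu^1$ and $2^{-b(i)}$ under $\nu^0$. Let $\pi_i^z$ be $\nu^z$ conditioned on $i$ being critical. For both values of $z$, the subformulas that hang from the path of $i$ are then generated independently, from the value true at $\wedge$-nodes and false at $\vee$-nodes. Hence
\begin{equation}\label{eq:same}
\pi_i^0\text{ and }\pi_i^1\text{ have the same marginal on the leaves other than }i.
\end{equation}
Now sample from $\nu^z$ and walk down from the root, always to a uniformly chosen child of value $z$. The walk ends at $i$ with probability $w_i$, and given this, the assignment has distribution $\pi_i^z$. Thus
\begin{equation}\label{eq:mix}
\nu^z=\sum_iw_i\pi_i^z .
\end{equation}
Both facts also hold for subformulas of a block, with relative weights.

The first lemma concerns classifiers that miss a constant fraction of each relevant block.

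\begin{lemma}\label{lem:many}
Take blocks on disjoint sets of attributes. Let $N$ be the product of their distributions $\nu^0$, and let $P$ be obtained by changing some of the factors to $\nu^1$. Let $U$ be a set of attributes whose weight is at most $15/16$ in each changed block and at most $2$ in all changed blocks together. If an event $B$ is determined by $U$ and $N(B)\le\delta$, then $P(B)\le\eta$.
\end{lemma}

\begin{proof}
All distributions in this proof are replaced by their marginals on $U$. Put $H(Q,Q')=\sum_xQ(x)^{1-\beta}Q'(x)^\beta$. We claim that a block in which $U$ has weight $\theta\le15/16$ satisfies
\begin{equation}\label{eq:H}
H(\nu^1,\nu^0)\ge1-\eta\theta/4 .
\end{equation}
We use the inequality $y^\beta\ge1+\beta\ln y\ge1-\beta R(1-y)$, valid for $1/R\le y\le1$. If the block has length less than $R$, then it is a conjunction of attributes. In that case $H(\nu^1,\nu^0)=(1-\theta)^\beta\ge1-\beta R\theta$, which gives \eqref{eq:H}.

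Otherwise the block is a conjunction of $R$ subformulas. Let $\mu_j^0,\mu_j^1$ be their distributions, and let $\theta_j$ be the relative weight of $U$ in the $j$th one. The $\theta_j$ have average $\theta$. We have $\nu^1=\prod_j\mu_j^1$, and $\nu^0$ is obtained by changing one uniformly chosen factor to $\mu_j^0$. By \eqref{eq:same} and \eqref{eq:mix}, both $\mu_j^0$ and $\mu_j^1$ dominate a common measure $\kappa_j$ of mass $1-\theta_j$. So, on the support of $\nu^1$,
\[
\frac{\nu^0(x)}{\nu^1(x)}\ge\frac1R\sum_j\frac{\kappa_j(x_j)}{\mu_j^1(x_j)} .
\]
Draw $x$ from $\nu^1$. Given $x$, draw independent bits $Z_j$ with means $\kappa_j(x_j)/\mu_j^1(x_j)$, and let $Z$ be their average. Jensen's inequality gives $H(\nu^1,\nu^0)\ge\mathbb E(Z^\beta)$. Unconditionally, the $Z_j$ are independent with means $1-\theta_j$, so $\Pr(Z=0)=\prod_j\theta_j\le\theta^R$. Since $Z$ is either $0$ or at least $1/R$,
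\[
\mathbb E(Z^\beta)\ge1-\theta^R-\beta R\theta\ge1-\eta\theta/4 .
\]
This proves \eqref{eq:H}.

The quantity $H$ is multiplicative over blocks and equals $1$ on an unchanged block. Hence $H(P,N)\ge1-\eta/2$. H\"older's inequality, applied on $B$ and on its complement, gives
\[
H(P,N)\le N(B)^\beta+(1-P(B))^{1-\beta}\le\eta/4+(1-P(B))^{1-\beta}.
\]
As $\beta\le\frac14$, we conclude that $1-P(B)\ge(1-3\eta/4)^{4/3}\ge1-\eta$.
\end{proof}

The second lemma concerns classifiers that may see almost all of a block. Its use of neighbouring inputs and the Cauchy--Schwarz inequality is in the spirit of Khrapchenko's bound \cite{khr}.

\begin{lemma}\label{lem:few}
Let $S$ be a set of leaves of a block, of weight $\sigma\ge2^{-t}$. For every Boolean function $f$ of the other leaves there is a number $\gamma(f)\in[0,1]$ such that
\[
\nu^1(f=0)\ge\frac{(1-\gamma(f))^2}{(1+\eta)\,2^{a_{t+r}}},\qquad
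\nu^0(f=1)\ge\frac{\gamma(f)^2}{3\cdot2^{b_t}} .
\]
\end{lemma}

\begin{proof}
Let $\pi^z=\sigma^{-1}\sum_{i\in S}w_i\pi_i^z$. By \eqref{eq:same} we have $\pi^0(f=1)=\pi^1(f=1)$, and we let $\gamma(f)$ be this number. The density of $\pi^1$ with respect to $\nu^1$ is
\[
D=\sigma^{-1}\sum_{i\in S}w_i\,2^{a(i)}\,\mathbf 1[i\text{ is critical}].
\]
Under $\nu^1$, two leaves that meet at a $\vee$-node are never both critical. If the meet $v$ of $i$ and $j$ is a $\wedge$-node, or if $i=j=v$, then both are critical with probability $2^{a(v)-a(i)-a(j)}$. Summing over the ordered pairs in $S$ of the latter two kinds,
\[
\mathbb E_{\nu^1}(D^2)=\sigma^{-2}\sum_{i,j}w_iw_j2^{a(v)} .
\]

Let $T\ge t$. The pairs whose meet has depth at most $T$ contribute at most $2^{a_T}$. For the other pairs, fix $i$. The leaves $j$ below a node $v$ have total weight $2^{-a(v)-b(v)}$. As $v$ ranges over the possible meets of depth greater than $T$, the numbers $b(v)$ are distinct and at least $b_T$. These pairs therefore contribute at most
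\[
\sigma^{-2}\sum_{i\in S}w_i\,2^{1-b_T}\le2^{t+1-b_T}=2^{1+t-T}\,2^{a_T}.
\]
With $T=t+r$ we get $\mathbb E_{\nu^1}(D^2)\le(1+\eta)2^{a_{t+r}}$. The first claim follows, since $\pi^1(f=0)^2\le\mathbb E_{\nu^1}(D^2)\,\nu^1(f=0)$ by Cauchy--Schwarz. The second claim follows from the dual computation with $T=t$.
\end{proof}

We now choose the levels. Let $e$ satisfy the assumptions of Theorem~\ref{thm:converse}, and fix $m\ge1$. For $t\ge5$, put $d_t=\lfloor2^{3-t}m\rfloor\le m/4$ and
\[
g_t=\max\{0,\ (1-\eta)e(m-d_t)-e(m)\},\qquad G_t=e(d_t)-e(m).
\]
Here $g_t$ is the additional error that we must force when about a $2^{-t}$ fraction of the block is missing, and $G_t$ is the mass of the positive points available for this purpose.

\begin{lemma}\label{lem:levels}
There is a block of length $m$ such that, for all $t\ge5$,
\[
2^{a_{t+r}}g_t\le G_t\qquad\text{and}\qquad2^{b_t}g_t\le2^{r+4}c .
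\]
\end{lemma}

\begin{proof}
The sequence $g_t$ is non-increasing, $G_t$ is non-decreasing, and $g_t\le G_t$. If $g_t>0$, then $d_t\ge1$ and $e(m)\le(1-\eta)e(d_t)$, so $e(d_t)\le G_t/\eta$. Hence \eqref{eq:hyp} and $c\le\eta$ give, in all cases,
\begin{equation}\label{eq:g}
g_t^2\le c\,2^{3-t}G_t .
\end{equation}
Let the first $r+4$ levels be $\wedge$. For $i\ge r+5$, let level $i$ be $\vee$ if $2^{a_{i-1}+1}g_{i-r}\le G_{i-r}$, and $\wedge$ otherwise.

The first claim is clear if $a_{t+r}=0$. Otherwise let $i\le t+r$ be the last $\vee$-level up to $t+r$. Then $2^{a_{t+r}}g_t\le2^{a_i}g_{i-r}\le G_{i-r}\le G_t$.

For the second claim, let $i\le t$ be the last $\wedge$-level up to $t$. If $i\le r+4$, then $b_t\le r+4$, and $g_t\le e(0)\le c$. Otherwise $2^{a_i+1}g_{i-r}>G_{i-r}$, which forces $G_{i-r}\ge g_{i-r}>0$. By \eqref{eq:g},
\[
2^{b_t}g_t\le2^{i-a_i}g_{i-r}<2^{i+1}\,\frac{g_{i-r}^2}{G_{i-r}}\le2^{r+4}c .\qedhere
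\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
Let $e$ be constant from $L\ge1$ on. For $1\le m\le L$, let $\varphi_m$ be the block given by Lemma~\ref{lem:levels}, and form the layered distribution of Section~\ref{sec:converse}. Let $f$ be a classifier that uses a set $U$ of at most $\ell$ attributes. We show that its error under this distribution satisfies $\err(f)\ge(1-5\eta)e(\ell)$. Since $e(0)\le\frac12$,
\begin{equation}\label{eq:err}
\err(f)\ge\tfrac12N(f=1)+\sum_J\rho_J\,P_J(f=0).
\end{equation}
If $\ell\ge L$, then $P_{L+1}=N$ gives $\err(f)\ge\rho_{L+1}=e(\ell)$. If $N(f=1)>\delta$, then $\err(f)\ge c\ge e(\ell)$. So assume that $\ell<L$ and $N(f=1)\le\delta$.

\emph{Case 1: $U$ has weight at most $15/16$ in every block $m>\ell$.} Its total weight in these blocks is at most $2\ell/(\ell+1)<2$. Lemma~\ref{lem:many} gives $P_J(f=0)\ge1-\eta$ for all $J>\ell$. These layers have total mass $e(\ell)$, so $\err(f)\ge(1-\eta)e(\ell)$.

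\emph{Case 2: in some block $m>\ell$, the set $S$ of leaves outside $U$ has weight $\sigma<1/16$.} The set $S$ is non-empty because $m>\ell$. Choose $t\ge5$ with $2^{-t}\le\sigma<2^{1-t}$. Below, the sequences $a$, $b$, $d$, $g$ and $G$ are those of block $m$. We have $|S|<2m\sigma<2^{2-t}m$, so $2|S|\le d_t$. Moreover, $\ell\ge m-|S|\ge m-d_t$, and $U$ has fewer than $|S|$ attributes outside block $m$.

Consequently $U$ contains less than half of the leaves of each block $j>d_t$ with $j\ne m$. Its weight is at most $3/4$ in each of these blocks and at most $1$ in all of them together. Lemma~\ref{lem:many} thus applies whenever only such blocks are changed. In particular, $P_J(f=0)\ge1-\eta$ for $J>m$, and these layers contribute at least $(1-\eta)e(m)$ to \eqref{eq:err}.

We claim that the remaining terms of \eqref{eq:err} contribute at least $(1-4\eta)g_t$. Let $N'$ and $P'_J$ be the marginals on the blocks other than $m$. For an assignment $y$ to those blocks, let $f_y$ be the resulting function of block $m$. Let $B=\{y\mid\gamma(f_y)>\eta\}$, with $\gamma$ from Lemma~\ref{lem:few}. This event is determined by $U$. If $N'(B)>\delta$, then Lemmas \ref{lem:few} and \ref{lem:levels} give
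\[
\tfrac12N(f=1)\ge\frac{\delta\eta^2}{6\cdot2^{b_t}}=\frac{2^{r+4}c}{2^{b_t}}\ge g_t .
\]
If $N'(B)\le\delta$, then Lemma~\ref{lem:many} gives $P'_J(B)\le\eta$ for $d_t<J\le m$. In these layers block $m$ has distribution $\nu^1_m$, so Lemma~\ref{lem:few} gives
\[
P_J(f=0)\ge\frac{(1-\eta)^3}{(1+\eta)\,2^{a_{t+r}}}\ge\frac{1-4\eta}{2^{a_{t+r}}} .
\]
These layers have total mass $G_t\ge2^{a_{t+r}}g_t$, which proves the claim. Altogether,
\[
\err(f)\ge(1-4\eta)\bigl(e(m)+g_t\bigr)\ge(1-4\eta)(1-\eta)\,e(m-d_t)\ge(1-5\eta)\,e(\ell).
\]

It remains to pass to a model. Replace each $\rho_J$ by a rational number in $[(1-\eta)\rho_J,\rho_J]$, and give the freed mass to the negative points. All probabilities are now rational, so they define a model $M$. Every classifier keeps at least a $1-\eta$ fraction of its error, so $u_M\ge(1-6\eta)e$. The formulas $\bot,\varphi_1,\dots,\varphi_L$ accept no negative points, so their errors do not increase, and $e_M\le e$.
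\end{proof}

\end{document}
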